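# THE PRICE OF THE OUTER PROJECTION IN THE KIMURA–NAKAJO FORWARD-BACKWARD METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the anchored forward-backward method of Kimura and Nakajo ends with a generalized projection onto a convex set containing the solutions. We determine the effect of this projection in a smooth, 2-uniformly convex Banach space $E$ of dimension at least two, with modulus of smoothness $\rho$. For problems with a Lipschitz inverse and slowly decreasing anchor weights $\gamma_n$, the worst-case error, averaged over about $1/\gamma_n$ consecutive steps, has exact order $\rho(\gamma_n)/\gamma_n$. Without the projection, and with a constant step size, the error is $O(\sqrt{\rho(\gamma_n)})$. This is of smaller order whenever $E$ is not isomorphic to a Hilbert space. We also construct a $C^\infty$-smooth, 2-uniformly convex norm, arbitrarily close to a Hilbert norm, for which the method with admissible parameters converges weakly to a point that is not a solution. Thus uniform smoothness cannot be weakened to smoothness in the Kimura–Nakajo theorem.

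**Keywords.** Forward-backward splitting; Generalized projection; Modulus of smoothness; Error bound; Rate of convergence; Renorming.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 46B03, 46B20.

## 1. INTRODUCTION

Let $E$ be a smooth, 2-uniformly convex real Banach space with duality mapping $J$, and let $C\subset E$ be closed and convex. Let $A\subset E\times E^*$ be maximal monotone, and let $B:C\to E^*$ be $\alpha$-inverse-strongly-monotone, that is,
$$\langle x-y,Bx-By\rangle\ge\alpha\|Bx-By\|^2\qquad(x,y\in C).$$
Assume that $F=(A+B)^{-1}0$ is nonempty. In Hilbert spaces, the standard tool for approximating a point of $F$ is the forward-backward method of Lions and Mercier [14] and Passty [15], and an anchor of Halpern's type [7] makes it strongly convergent.

In Banach spaces, Kohsaka and Takahashi [11] proved strong convergence of an anchored proximal point method when the space is smooth and uniformly convex and the step sizes tend to infinity. Aoyama, Kimura and Kohsaka [1] allowed bounded step sizes when the norm is also uniformly Gâteaux differentiable. Iiduka and Takahashi [9] obtained weak convergence of a projection method for inverse-strongly-monotone operators under additional assumptions. Kimura and Nakajo [10] then introduced the scheme
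$$x_1\in C,\qquad y_n=J^A_{\lambda_n}J^{-1}\bigl(\gamma_nJu+(1-\gamma_n)Jx_n-\lambda_nBx_n\bigr),\qquad x_{n+1}=\Pi_Cy_n. \tag{1.1}$$
Here $u\in E$, $J^A_\lambda=(J+\lambda A)^{-1}J$, and $\Pi_C$ is the generalized projection. Their parameters satisfy
$$0<\inf_n\lambda_n\le\sup_n\lambda_n<2c\alpha,\qquad \gamma_n\in(0,1],\quad\gamma_n\to0,\quad\sum_n\gamma_n=\infty, \tag{1.2}$$
where $c$ is the constant in (2.1) below. They proved that $x_n\to\Pi_Fu$ if $E$ is uniformly smooth, and they stated that smoothness is enough when $A=0$ [10, Theorems 3.1 and 4.2].

Rates for Halpern-type iterations of nonexpansive mappings were obtained in [4, 17]. Pischke [16] analyzed a Mann-type iteration of the resolvents $J^A_\lambda$ quantitatively, using a modulus of uniform continuity of $J$. We know of no lower bound showing that such a modulus governs the speed of (1.1).

The last operation in (1.1) looks harmless. It returns $y_n$ to the domain of $B$, and it does not increase the Bregman distance to any solution. In this paper we ask what it costs. We show that it ties the method to the modulus of smoothness $\rho$ of $E$. Our rates concern weights with
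$$0\le\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\le\frac14, \tag{1.3}$$
such as $\gamma_n=4/(n+3)$. We assume $\dim E\ge2$ throughout.

- Under a linear error bound, the mean distance to $F$ over about $1/\gamma_n$ steps is $O(\rho(\gamma_n)/\gamma_n)$. In every space, this order is attained in the worst case by two-dimensional affine problems (Theorems 3.1, 3.2 and 4.1).
- If the projection is inactive, $(A+B)^{-1}$ is Lipschitz and the step size is constant, then the error is $O(\sqrt{\rho(\gamma_n)})$ (Theorem 3.3). In $L^p$ with $1<p<2$ and $\gamma_n=4/(n+3)$, projecting onto a line through the solution can turn an error $O(n^{-p/2})$ into one of order at least $n^{-(p-1)}$ (Theorem 4.3).
- For any parameters satisfying (1.2), convergence is uniform over bounded families of problems with uniformly Lipschitz inverses if and only if $E$ is uniformly smooth (Theorem 4.2).
- For a suitable $C^\infty$-smooth norm and $\gamma_n=4/(n+N)$, the projection destroys convergence on a single affine problem (Theorem 3.4).

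The examples share one mechanism. A rotation pushes $Jx_n$ in a direction normal to $C$. Near an almost sharp edge of the unit ball, this push hardly moves the point itself. Without the projection, successive pushes accumulate in the dual variable. The projection erases them at every step.

## 2. PRELIMINARIES

From now on, $E$ is smooth and 2-uniformly convex, and $\dim E\ge2$. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. By Xu [18], a smooth space is 2-uniformly convex exactly when there is $c>0$ with
$$\phi(x,y)\ge c\|x-y\|^2\qquad(x,y\in E). \tag{2.1}$$
Adding (2.1) for $(x,y)$ and $(y,x)$ gives $c\|x-y\|\le\|Jx-Jy\|$. Direct expansion gives
$$2\langle y-w,Jx-Jy\rangle=\phi(w,x)-\phi(w,y)-\phi(y,x), \tag{2.2}$$
$$\phi(w,u)-\phi(y,u)=2\langle y-w,Ju-Jz\rangle+\phi(w,z)-\phi(y,z). \tag{2.3}$$

The point $x=\Pi_Cy$ is the unique $x\in C$ with $\langle w-x,Jy-Jx\rangle\le0$ for all $w\in C$. It satisfies $\phi(w,x)\le\phi(w,y)$ for all $w\in C$. The set $F$ is closed and convex. For these facts, see [10, Lemmas 2.2 and 3.1]. We write $d(x,F)$ for the distance from $x$ to $F$.

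The modulus of smoothness is
$$\rho(t)=\sup\Bigl\{\tfrac12\bigl(\|x+ty\|+\|x-ty\|\bigr)-1:\ \|x\|=\|y\|=1\Bigr\}.$$
It is convex, and $\sqrt{1+t^2}-1\le\rho(t)\le t$. In particular $\rho(t)\ge t^2/3$ on $[0,1]$. The quotient $\rho(t)/t$ is nondecreasing, and it tends to $0$ as $t\to0$ exactly when $E$ is uniformly smooth. By Figiel [5], there is an absolute constant $L_0$ such that
$$\frac{\rho(s)}{s^2}\le L_0\frac{\rho(t)}{t^2}\qquad(0<t\le s). \tag{2.4}$$
All of this can be found in [13, Section 1.e].

**Lemma 2.1.** *For each $r>0$ there is $K_r$, depending only on $r$, such that the following hold whenever $x\in E$ and $\|y\|,\|h\|\le r$:*

(i) $\phi(y+h,y)\le K_r\rho(\|h\|)$;

(ii) $\phi(y+h,x)\le2\phi(y,x)+K_r\rho(\|h\|)$;

(iii) $2\langle h,Jx-Jy\rangle\le\phi(y,x)+K_r\rho(\|h\|)$.

*Proof.* Let $\Delta=\|y+h\|^2+\|y-h\|^2-2\|y\|^2$. If $\|h\|\ge\|y\|$, then $\Delta\le8\|h\|^2$. Otherwise, let $m=(\|y+h\|+\|y-h\|)/2$. Then
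$$\Delta\le2(m^2-\|y\|^2)+2\|h\|^2\le6\|y\|^2\rho(\|h\|/\|y\|)+2\|h\|^2.$$
The quantity $\|y\|^2\rho(\|h\|/\|y\|)$ is at most $L_0\rho(\|h\|)$ if $\|y\|\le1$, by (2.4). It is at most $r\rho(\|h\|)$ if $\|y\|\ge1$, by convexity. Since $t^2\le(1+\sqrt{1+r^2})\rho(t)$ on $[0,r]$, we get $\Delta\le K_r\rho(\|h\|)$ in all cases.

Now $\phi(y+h,x)+\phi(y-h,x)=2\phi(y,x)+\Delta$. This gives (ii), and (i) is the case $x=y$. Finally, (iii) follows from (i) and
$$0\le\phi(y+h,x)=\phi(y+h,y)+\phi(y,x)-2\langle h,Jx-Jy\rangle.\qquad\square$$

**Lemma 2.2.** *For $0<t\le1/2$ there are unit vectors $a,h$ with $\langle h,Ja\rangle=0$ and $\|a+4th\|\ge1+\rho(t)/2$.*

*Proof.* Choose unit vectors $a,h_0$ with $\|a+th_0\|+\|a-th_0\|-2\ge\rho(t)$. Put $b=\langle h_0,Ja\rangle$, $h_1=h_0-ba$ and $t_\pm=t/(1\pm tb)$. Then $0<\|h_1\|\le2$, $t_\pm\le2t$, and
$$\sum_\pm(1\pm tb)\bigl(\|a\pm t_\pm h_1\|-1\bigr)\ge\rho(t).$$
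Hence $\|a\pm t_\pm h_1\|\ge1+\rho(t)/2$ for one of the signs. With that sign, take $h=\pm h_1/\|h_1\|$. The convex function $s\mapsto\|a+sh\|$ has its minimum at $0$, so it is nondecreasing for $s\ge0$. Since $t_\pm\|h_1\|\le4t$, the claim follows. $\square$

**Lemma 2.3.** *Let $\{\gamma_n\}\subset(0,1]$ satisfy (1.3). Let $b_n=\rho(\gamma_n)$ for all $n$, or $b_n=\rho(\gamma_n)/\gamma_n$ for all $n$. If $s_n\ge0$ and*
$$s_{n+1}\le(1-\tfrac34\gamma_n)s_n+K\gamma_nb_n$$
*for all $n$, then $s_n\le\max\{3s_1/\gamma_1^2,\,8KL_0\}\,b_n$.*

*Proof.* Let $\sigma_n=s_n/\gamma_n^2$. We have $\gamma_n/\gamma_{n+1}\le1+\gamma_n/4$, and $(1+\gamma/4)^2(1-3\gamma/4)\le1-\gamma/4$. Therefore
$$\sigma_{n+1}\le\Bigl(1-\frac{\gamma_n}4\Bigr)\sigma_n+\frac{\gamma_n}4\cdot\frac{8Kb_n}{\gamma_n^2}.$$
By induction and (2.4), $\sigma_n\le\max\{\sigma_1,8KL_0b_n/\gamma_n^2\}$. It remains to note that $b_n/\gamma_n^2\ge1/3$. $\square$

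## 3. MAIN RESULTS

Unless stated otherwise, we assume (1.2), and $R$ is a number with $\|u\|,\|x_1\|,\|\Pi_Fu\|\le R$. The letter $K$ denotes constants that may change from line to line. They depend only on $c$, $\alpha$, $R$, the parameter sequences, and the constant $M$ appearing in the theorems. Put
$$\theta=\frac{\sup_n\lambda_n}{2c\alpha}<1,$$
and fix $n_0$ such that $\gamma_n\le(1-\theta)/2$ for all $n\ge n_0$.

We begin with three lemmas. The first is a version of the basic estimate of [10] in which the comparison point need not be a solution.

**Lemma 3.1.** *Let $w\in C\cap D(A)$ and $w^*\in Aw+Bw$. For $n\ge n_0$,*
$$\begin{aligned}\phi(w,x_{n+1})\le{}&(1-\gamma_n)\phi(w,x_n)+\gamma_n\bigl(\phi(w,u)-\phi(y_n,u)\bigr)\\&-\tfrac{1-\theta}2\phi(y_n,x_n)-2\lambda_n\langle y_n-w,w^*\rangle.\end{aligned}\tag{3.1}$$
*Moreover, $\|x_n\|,\|y_n\|\le K$ for all $n$.*

*Proof.* By the definition of $y_n$,
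$$y_n^*:=\lambda_n^{-1}\bigl(\gamma_nJu+(1-\gamma_n)Jx_n-Jy_n\bigr)-Bx_n\in Ay_n. \tag{3.2}$$
Monotonicity gives $\langle y_n-w,\,y_n^*-w^*+Bw\rangle\ge0$. Multiply by $2\lambda_n$ and apply (2.2) twice. For every $n$, this yields
$$\begin{aligned}\phi(w,x_{n+1})\le\phi(w,y_n)\le{}&(1-\gamma_n)\bigl(\phi(w,x_n)-\phi(y_n,x_n)\bigr)+\gamma_n\bigl(\phi(w,u)-\phi(y_n,u)\bigr)\\&-2\lambda_n\langle y_n-w,\,Bx_n-Bw+w^*\rangle.\end{aligned}\tag{3.3}$$
With $b=\|Bx_n-Bw\|$, we have
$$-2\lambda_n\langle y_n-w,Bx_n-Bw\rangle\le2\lambda_n\bigl(\|y_n-x_n\|b-\alpha b^2\bigr)\le\frac{\lambda_n}{2\alpha}\|y_n-x_n\|^2\le\theta\phi(y_n,x_n).$$
This proves (3.1).

Now take $w=z=\Pi_Fu$ and $w^*=0$, and put $m_n=\max\{\phi(z,x_n),\phi(z,u)\}$. For $n\ge n_0$, the estimates above give $\phi(z,y_n)\le m_n$. For the other indices, we use that $B$ is $1/\alpha$-Lipschitz and that $\lambda_n<2c\alpha$. Then (3.3) and (2.1) give
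$$\phi(z,y_n)\le m_n+4\sqrt{m_n\phi(z,y_n)},$$
so $\phi(z,y_n)\le18m_n$. Since $m_1\le4R^2$, both sequences are bounded by a constant $K$. $\square$

Next we introduce a planar problem. For unit vectors $a,h$ with $\langle h,Ja\rangle=0$, define
$$A^{-1}y^*=a+\langle h,y^*\rangle a-\langle a,y^*\rangle h,\qquad B=0,\qquad C=\mathbb Ra,\qquad u=x_1=\tfrac78a. \tag{3.4}$$
The mapping $A^{-1}:E^*\to E$ is affine and 2-Lipschitz, and its linear part is skew. Hence $A$ is maximal monotone, and $F=\{a\}$.

**Lemma 3.2.** *Let $\Lambda\ge1$, $0<\lambda_k\le\Lambda$ for all $k$, and $\tau>0$. If $16\Lambda\tau\le\gamma_k\le1$ for all $k<n$, then the iteration (1.1) for the problem (3.4) satisfies*
$$\|x_n-a\|\ge\delta:=\frac{\|a+\tau h\|-1}{16\Lambda\tau}.$$

*Proof.* Write $x_k=s_ka$. Since $B=0$, (3.3) with $w=a$ gives $|1-s_k|\le1/8$ for all $k$. Also $\delta\le1/16$, so $s_1\le1-\delta$. Suppose, for a contradiction, that $s_k\le1-\delta<s_{k+1}$ for some $k<n$.

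Write $\lambda=\lambda_k$, $s=s_{k+1}$ and $y=y_k=\mu a+\nu h$. Put $\sigma=\frac78\gamma_k+(1-\gamma_k)s_k\in[\frac78,1]$. The relations $(\sigma Ja-Jy)/\lambda\in Ay$ and $sa=\Pi_Cy$ give
$$\langle h,Jy\rangle=\lambda(1-\mu),\qquad s=\langle a,Jy\rangle=\sigma+\lambda\nu.$$
Consequently
$$\tfrac14\ge\lambda\nu=s-\sigma>\gamma_k(\tfrac18-\delta)\ge\Lambda\tau,$$
and so $\nu>\tau$. Furthermore,
$$s^2\le\|y\|^2=\mu s+\lambda\nu(1-\mu)=\mu\sigma+\lambda\nu. \tag{3.5}$$
Thus $\mu\sigma\ge\frac{49}{64}-\frac14$, which implies $\mu>1/2$.

We have $\|y\|\ge\langle y,Ja\rangle=\mu$. Together with $\phi(\mu a,y)\ge0$, this gives
$$0\le2\mu(\|y\|-\mu)\le\|y\|^2-\mu^2\le2\lambda\nu(1-\mu). \tag{3.6}$$
In particular $\mu\le1$. By (3.5) and (3.6), $\mu(s-\mu)\le\lambda\nu(1-\mu)$. Hence $s-\mu\le(1-\mu)/2$, that is, $1-s\ge(1-\mu)/2$.

Finally, $\nu/\mu>\tau$, and the difference quotients of a convex function are nondecreasing. So (3.6) yields
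$$\lambda(1-\mu)\ge\mu\,\frac{\|a+(\nu/\mu)h\|-1}{\nu/\mu}\ge\frac{\|a+\tau h\|-1}{2\tau}=8\Lambda\delta.$$
Therefore $1-s\ge4\delta$, contrary to $s>1-\delta$. $\square$

The third lemma smooths a locally finite supremum. The technique is standard in renorming theory; see [6].

**Lemma 3.3.** *Let $(H,|\cdot|)$ be a Hilbert space and $C$ a closed subspace. Let $y_n\in H$ satisfy $|y_n|\ge1$ and $y_n\rightharpoonup0$. Let $\ell_n\in H^*$ satisfy $|\ell_n|^2\le5/4$ and converge weakly to a functional of norm less than $1/2$. Suppose that the restriction of each $\ell_n$ to $C$ has norm less than $1$, and that*
$$|y_n|<\ell_n(y_n),\qquad|\ell_m(y_n)|<\ell_n(y_n)\quad(m\ne n).$$
*Then there is a norm $P$, of class $C^\infty$ on $H\setminus\{0\}$, such that for all $w\in H$ and all $n$,*
$$|w|\le P(w)\le\sqrt2|w|,\qquad P=|\cdot|\text{ on }C,\qquad P(w)\ge|\ell_n(w)|,\qquad P(y_n)=\ell_n(y_n).$$

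*Proof.* Let $0<\delta\le1/2$. Rounding the corners of the unit square gives a norm $m_\delta$ on $\mathbb R^2$ with the following properties. It is invariant under changes of sign, it is $C^\infty$ away from $0$, and
$$\max\{|s|,|t|\}\le m_\delta(s,t)\le(1+\delta)\max\{|s|,|t|\}.$$
Moreover, the first inequality is an equality whenever $\min\{|s|,|t|\}\le(1-\delta)\max\{|s|,|t|\}$.

Put $P_0=|\cdot|$ and $P_k=m_{\delta_k}(P_{k-1},\ell_k)$. These are increasing norms, each $C^\infty$ away from $0$. We choose $\delta_k$ inductively so that $\prod_k(1+\delta_k)\le5/4$ and

(a) $P_k=|\cdot|$ on $C$;

(b) $P_k(y_n)=\ell_n(y_n)$ for $n\le k$;

(c) $P_k(y_n)<\ell_n(y_n)$ for $n>k$.

These conditions hold for $k=0$. Assume them for $k-1$. Condition (a) holds for small $\delta_k$, because $\ell_k$ has norm less than $1$ on $C$. Condition (b) also holds for small $\delta_k$, because of the finitely many strict inequalities $|\ell_k(y_n)|<P_{k-1}(y_n)$ for $n<k$ and $P_{k-1}(y_k)<\ell_k(y_k)$. For all but finitely many $n$, we have $|\ell_k(y_n)|\le P_{k-1}(y_n)/2$, and then $P_k(y_n)=P_{k-1}(y_n)$ whatever $\delta_k$ is. The remaining instances of (c) hold for small $\delta_k$.

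Let $P=\lim_kP_k$. Then $P\le(5/4)^{3/2}|\cdot|\le\sqrt2|\cdot|$. Every $w\ne0$ has a neighborhood on which $|\ell_k(\cdot)|\le|\cdot|/2$ for all large $k$. On that neighborhood the sequence $\{P_k\}$ is eventually constant, so $P$ is $C^\infty$ there. $\square$

We now state the upper bound. Let $I_n=\{k\in\mathbb N:n\le k<n+1/\gamma_n\}$. Under (1.3), we have $\frac45\gamma_n\le\gamma_k\le\gamma_n$ for $k\in I_n$.

**Theorem 3.1.** *Assume (1.2) and the error bound*
$$d(y,F)\le M\bigl(\|y^*+Bx\|+\|x-y\|/\alpha\bigr)\qquad(x\in C,\ (y,y^*)\in A). \tag{3.7}$$
*Let $z=\Pi_Fu$. Then, for all $n$,*
$$\phi(z,x_{n+1})+\gamma_nd(x_n,F)\le(1-\gamma_n)\phi(z,x_n)+K\rho(\gamma_n). \tag{3.8}$$
*If (1.3) also holds, then*
$$\phi(z,x_n)\le K\frac{\rho(\gamma_n)}{\gamma_n},\qquad\frac1{|I_n|}\sum_{k\in I_n}d(x_k,F)\le K\frac{\rho(\gamma_n)}{\gamma_n}.$$

*Proof.* Put $r_n=\|Jx_n-Jy_n\|$. Then $\|x_n-y_n\|\le r_n/c$, and (3.2) gives $\|y_n^*+Bx_n\|\le K(r_n+\gamma_n)$. By (3.7),
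$$d(y_n,F)+d(x_n,F)\le K(r_n+\gamma_n).$$
Since $\langle v-z,Ju-Jz\rangle\le0$ for all $v\in F$, identity (2.3) with $w=z$ gives
$$\phi(z,u)-\phi(y_n,u)\le2\langle y_n-z,Ju-Jz\rangle\le4R\,d(y_n,F).$$
Use (3.1) with $w=z$ and $w^*=0$. For $n\ge n_0$ and a constant $K_1$, we obtain
$$\phi(z,x_{n+1})+\gamma_nd(x_n,F)\le(1-\gamma_n)\phi(z,x_n)-\tfrac{1-\theta}2\phi(y_n,x_n)+K_1\gamma_nr_n+K_1\gamma_n^2.$$
In Lemma 2.1(iii), take the supremum over all $h$ of norm $K_1\gamma_n/(1-\theta)$. With (2.4), this gives
$$K_1\gamma_nr_n\le\tfrac{1-\theta}2\phi(y_n,x_n)+K\rho(\gamma_n).$$
As $\gamma_n^2\le3\rho(\gamma_n)$, (3.8) follows for $n\ge n_0$. The remaining indices are covered by enlarging $K$.

Under (1.3), Lemma 2.3 gives the bound for $\phi(z,x_n)$. Summing (3.8) over $I_n$ gives
$$\tfrac45\gamma_n\sum_{k\in I_n}d(x_k,F)\le\phi(z,x_n)+K|I_n|\rho(\gamma_n).$$
Since $1\le\gamma_n|I_n|\le2$, the last assertion follows. $\square$

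The matching lower bound holds for every iterate and needs no regularity of the weights.

**Theorem 3.2.** *Let $\Lambda\ge1$ and $0<\gamma\le1$. There is a problem of the form (3.4) such that*
$$d(x_n,F)\ge\frac1{2^{13}L_0\Lambda^2}\cdot\frac{\rho(\gamma)}{\gamma}$$
*whenever all step sizes lie in $(0,\Lambda]$ and $\gamma_1,\dots,\gamma_{n-1}\in[\gamma,1]$.*

*Proof.* Choose $a,h$ by Lemma 2.2 with $t=\gamma/(64\Lambda)$. Lemma 3.2 with $\tau=4t$ gives $d(x_n,F)\ge\rho(t)/(2\gamma)$. By (2.4), $\rho(t)\ge\rho(\gamma)/(2^{12}L_0\Lambda^2)$. $\square$

If $D(A)\subset C$, and in particular if $C=E$, the projection in (1.1) does nothing. We can then compare $x_n$ with solutions of perturbed inclusions, in the spirit of Bruck's iterative regularization [3].

**Theorem 3.3.** *Assume (1.2) and (1.3), with $\lambda_n=\lambda$ constant. Suppose that $D(A)\subset C$ and that $(A+B)^{-1}$ is an $M$-Lipschitz mapping of $E^*$ into $E$. Then $z=(A+B)^{-1}0$ satisfies*
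$$c\|x_n-z\|^2\le\phi(z,x_n)\le K\rho(\gamma_n)\le K\gamma_n.$$

*Proof.* Let
$$w_n^*=\frac{\gamma_n}\lambda(Ju-Jz),\qquad w_n=(A+B)^{-1}w_n^*\in C.$$
By (1.3), $0\le\gamma_n-\gamma_{n+1}\le\gamma_n^2/4$. Hence $\|w_n-z\|\le K\gamma_n$ and $\|w_{n+1}-w_n\|\le K\gamma_n^2$. For $n\ge n_0$, (3.1), (2.3), Lemma 2.1(i) and (2.4) give
$$\phi(w_n,x_{n+1})\le(1-\gamma_n)\phi(w_n,x_n)+\gamma_n\phi(w_n,z)\le(1-\gamma_n)\phi(w_n,x_n)+K\gamma_n\rho(\gamma_n).$$
Put $h_n=4(w_{n+1}-w_n)/\gamma_n$. Then $\|h_n\|\le K\gamma_n$ and
$$w_{n+1}=\Bigl(1-\frac{\gamma_n}4\Bigr)w_n+\frac{\gamma_n}4(w_n+h_n).$$
By convexity of $\phi$ in its first variable and Lemma 2.1(ii),
$$\begin{aligned}\phi(w_{n+1},x_{n+1})&\le(1+\tfrac14\gamma_n)\phi(w_n,x_{n+1})+K\gamma_n\rho(\gamma_n)\\&\le(1-\tfrac34\gamma_n)\phi(w_n,x_n)+K\gamma_n\rho(\gamma_n).\end{aligned}$$
After enlarging $K$, the resulting recursion holds for all $n$. Lemma 2.3 gives $\phi(w_n,x_n)\le K\rho(\gamma_n)$. One more application of Lemma 2.1(ii) replaces $w_n$ by $z$. $\square$

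When $E$ is not uniformly smooth, Theorem 3.2 rules out a uniform rate, but it leaves open whether each individual problem is solved. The next theorem shows that this can fail too. The idea of an orbit drifting along a weakly null curve on the sphere is due to Hundal [8], and a Gaussian curve is used in this way by Bauschke and Tung [2]. Here the operators are affine, and it is the norm that is fitted to the curve.

**Theorem 3.4.** *Let $0<\varepsilon<1$, and let $(H,|\cdot|)$ be a separable infinite-dimensional real Hilbert space. There is a norm $\|\cdot\|$ on $H$, of class $C^\infty$ away from $0$, with*
$$|w|^2\le\|w\|^2\le(1+\varepsilon)|w|^2,$$
*such that $E=(H,\|\cdot\|)$ satisfies (2.1) with $c=(1-\varepsilon)/(1+\varepsilon)$ and has the following property.*

*There are a closed subspace $C$, an affine monotone homeomorphism $A:E\to E^*$ whose zero $z$ lies in $C$, points $u,x_1\in C$, and an integer $N\ge3$, such that the sequence (1.1) with*
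$$B=0,\qquad\lambda_n=1,\qquad\gamma_n=\frac4{n+N}$$
*satisfies $x_n\rightharpoonup0\ne z$ and $\|x_n-z\|=\sqrt2$ for all $n$. If $\Pi_C$ is omitted, the same data give $\|x_n-z\|=O(n^{-1/2})$.*

*Proof.* Let $H_0=\mathbb R\oplus L^2(\mathbb R)$ and $H=H_0\oplus H_0$. We identify functionals with vectors through the inner product. Let $v$ be a unit vector in the summand $\mathbb R$ of $H_0$, and let $\xi(t)\in L^2(\mathbb R)$ be the function $r\mapsto(2/\pi)^{1/4}e^{-(r-t)^2}$. The curve $\xi$ is smooth, and each of its derivatives is bounded. Moreover, $\xi(t)\rightharpoonup0$ as $t\to\infty$, and
$$\langle\xi(s),\xi(t)\rangle=e^{-(s-t)^2/2},\qquad|\xi|=|\xi'|=1,\qquad\langle\xi,\xi'\rangle=0.$$
Put $\beta=\varepsilon/4$ and
$$C=H_0\oplus\{0\},\qquad A(w_1,w_2)=\beta(-w_2,\,w_1-v),\qquad z=(v,0),\qquad u=(-\tfrac32v,0).$$
The linear part of $A$ is skew and invertible. Hence $A$ is maximal monotone, $A^{-1}$ is Lipschitz, and $A^{-1}0=z$.

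We first write down the intended orbit. For $t\ge1$, define $q(t),g(t)\in H_0$ by
$$\beta q(t)=\xi(t)-(1-4e^{-t})\,\xi\bigl(t+\log(1-e^{-t})\bigr)+6e^{-t}v, \tag{3.9}$$
$$g(t)=\tfrac14\bigl(v-\xi(t)\bigr)-\tfrac{1-\varepsilon}\varepsilon q(t).$$
Regard the right side of (3.9) as a smooth function of $t$ and $\sigma=e^{-t}$. Taylor's formula in $\sigma$ gives
$$\beta q(t)=e^{-t}\bigl(\xi'(t)+4\xi(t)+6v\bigr)+O(e^{-2t}).$$
The first two derivatives of the remainder are also $O(e^{-2t})$. Here and below, the implied constants depend only on $\varepsilon$. It follows that
$$\langle q,g\rangle=\frac2\varepsilon e^{-t}+O(e^{-2t}),\qquad\langle q,g'\rangle=-\frac1\varepsilon e^{-t}+O(e^{-2t}). \tag{3.10}$$
For large $t$, let $\nu(t)=\sqrt{1+\langle q(t),g(t)\rangle}$. Then
$$\nu(t)=1+\frac1\varepsilon e^{-t}+O(e^{-2t}), \tag{3.11}$$
and this expansion may also be differentiated twice. For an integer $N$ to be chosen large, put $t_n=\log(n+N)$, $\nu_n=\nu(t_n)$, and
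$$x_n=(\xi(t_{n-1}),0),\qquad y_n=(\xi(t_n),q(t_n)),\qquad f_n=(\xi(t_n),g(t_n)),\qquad\ell_n=f_n/\nu_n.$$

Next we check the hypotheses of Lemma 3.3. Clearly $|y_n|\ge1$, $y_n\rightharpoonup0$, $\ell_n\rightharpoonup(0,v/4)$ and $\ell_n(y_n)=\nu_n$. Since $|g(t)|^2\to1/8$, we have $|\ell_n|^2\le5/4$ for all $n$ if $N$ is large. By (3.11) and $|y_n|^2=1+O(e^{-2t_n})$, we also have $|y_n|<\nu_n$ if $N$ is large. The restriction of $\ell_n$ to $C$ has norm $1/\nu_n<1$. It remains to prove
$$|\langle y_n,f_m\rangle|<\nu_n\nu_m\qquad(m\ne n). \tag{3.12}$$

For large $N$, we have $\langle y_n,f_m\rangle\ge-|q(t_n)||g(t_m)|>-1$, so only the upper estimate needs an argument. Let
$$\Gamma(t,s)=\nu(t)\nu(s)-1-\langle q(t),g(s)\rangle.$$
Then
$$\nu_n\nu_m-\langle y_n,f_m\rangle=1-e^{-(t_n-t_m)^2/2}+\Gamma(t_n,t_m). \tag{3.13}$$
We have $\Gamma(t,t)=0$. By (3.10) and (3.11), the leading terms cancel in
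$$\partial_s\Gamma(t,t)=\nu(t)\nu'(t)-\langle q(t),g'(t)\rangle=O(e^{-2t}).$$
Also, both $\Gamma$ and $\partial_s^2\Gamma$ are $O(e^{-t}+e^{-s})$. Hence, for $|s-t|\le1$,
$$\Gamma(t,s)=O\bigl(e^{-2t}|s-t|+e^{-t}|s-t|^2\bigr).$$
For $m\ne n$ we have $|t_m-t_n|\ge e^{-t_n}/2$. Therefore
$$|\Gamma(t_n,t_m)|\le O(1/N)\min\{1,(t_n-t_m)^2\}.$$
Since $1-e^{-r^2/2}\ge\frac13\min\{1,r^2\}$, the right side of (3.13) is positive for all $m\ne n$ once $N$ is large. This proves (3.12).

Let $P$ be the norm given by Lemma 3.3, and define
$$\|w\|^2=(1-\varepsilon)|w|^2+\varepsilon P(w)^2.$$
This norm is $C^\infty$ away from $0$ and has the stated bounds. Convexity of $P^2$ gives
$$\phi(x,y)\ge(1-\varepsilon)|x-y|^2\ge c\|x-y\|^2.$$
Recall that $J$ is the gradient of $\frac12\|\cdot\|^2$. The nonnegative function $P^2-|\cdot|^2$ vanishes on $C$, so $Jx=x$ for $x\in C$. The nonnegative function $P^2-\ell_n(\cdot)^2$ vanishes at $y_n$, so the gradient of $\frac12P^2$ at $y_n$ is $\nu_n\ell_n=f_n$. Thus
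$$Jy_n=(1-\varepsilon)y_n+\varepsilon f_n=\bigl(\xi(t_n),\,\beta(v-\xi(t_n))\bigr).$$

Finally, we verify (1.1). Note that $\gamma_n=4e^{-t_n}$ and $t_n+\log(1-e^{-t_n})=t_{n-1}$. By (3.9),
$$Jy_n+Ay_n=\bigl(\xi(t_n)-\beta q(t_n),\,0\bigr)=(1-\gamma_n)Jx_n+\gamma_nJu.$$
The functional $Jy_n-Jx_{n+1}$ vanishes on $C$, so $x_{n+1}=\Pi_Cy_n$. Hence $\{x_n\}$ is the sequence generated by (1.1). It converges weakly to $0$, and $\|x_n-z\|=|\xi(t_{n-1})-v|=\sqrt2$.

The last assertion is Theorem 3.3 with $E$ in place of $C$. $\square$

## 4. DEDUCED RESULTS

Fix $\alpha>0$, $M\ge2$ and $R\ge1$. Let $\mathcal P$ be the class of problems $(A,B,C,u,x_1)$ such that

- $A$ is maximal monotone, and $B$ is $\alpha$-inverse-strongly-monotone on all of $E$;
- $(A+B)^{-1}$ is an $M$-Lipschitz mapping of $E^*$ into $E$;
- $C$ is closed and convex, and it contains $x_1$ and $z=(A+B)^{-1}0$;
- $\|u\|,\|x_1\|,\|z\|\le R$.

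The problems (3.4) belong to $\mathcal P$. Every problem in $\mathcal P$ satisfies (3.7), because $B$ is $1/\alpha$-Lipschitz. Define the worst-case error
$$W_n=\sup_{\mathcal P}\frac1{|I_n|}\sum_{k\in I_n}\|x_k-z\|,$$
and let $W_n^0$ be the same quantity when $\Pi_C$ is omitted from (1.1).

**Theorem 4.1.** *Assume (1.2) and (1.3). Then, for all $n$,*
$$K^{-1}\frac{\rho(\gamma_n)}{\gamma_n}\le W_n\le K\frac{\rho(\gamma_n)}{\gamma_n}.$$
*If the step size is constant, then $W_n^0\le K\sqrt{\rho(\gamma_n)}$. If moreover $E$ is not isomorphic to a Hilbert space, then $W_n^0/W_n\to0$.*

*Proof.* The upper bound for $W_n$ is Theorem 3.1. The lower bound follows from Theorem 3.2 with $\gamma=\frac45\gamma_n$, together with (2.4). The bound for $W_n^0$ is Theorem 3.3 with $C=E$. Hence
$$\frac{W_n^0}{W_n}\le\frac{K\gamma_n}{\sqrt{\rho(\gamma_n)}}.$$
If the right side does not tend to $0$, then (2.4) gives $\rho(t)=O(t^2)$. In that case $E$ has type 2. It also has cotype 2, being 2-uniformly convex; see [13, Section 1.e] for both facts. By Kwapień's theorem [12], $E$ is isomorphic to a Hilbert space. $\square$

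**Theorem 4.2.** *Let $\{\lambda_n\}$ and $\{\gamma_n\}$ be any sequences satisfying (1.2). Then $\sup_{\mathcal P}\|x_n-z\|\to0$ if and only if $E$ is uniformly smooth.*

*Proof.* Let $s_n=\sup_{\mathcal P}\phi(z,x_n)$. By (3.8),
$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\cdot K\frac{\rho(\gamma_n)}{\gamma_n}.$$
If $E$ is uniformly smooth, then $\rho(\gamma_n)/\gamma_n\to0$. Since $\sum_n\gamma_n=\infty$, this recursion forces $s_n\to0$ [19], and (2.1) gives uniform convergence.

If $E$ is not uniformly smooth, then $\inf_{t>0}\rho(t)/t>0$. Theorem 3.2 with $\gamma=\min_{k\le n}\gamma_k$ then bounds $\sup_{\mathcal P}\|x_n-z\|$ below by a positive constant independent of $n$. $\square$

In Lebesgue spaces, one problem gives the lower bound for all $n$.

**Theorem 4.3.** *Let $E$ be an $L^p$ space of dimension at least two, where $1<p<2$. Let $\gamma_n=4/(n+3)$ and $\lambda_n=\lambda\in(0,2c\alpha)$. Then $W_n$ has exact order $n^{-(p-1)}$, while $W_n^0=O(n^{-p/2})$. If $a,h$ are disjointly supported unit vectors, then the problem (3.4) satisfies*
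$$\|x_n-a\|\ge K^{-1}n^{-(p-1)}\qquad\text{for all }n.$$

*Proof.* Here $\rho(t)$ has order $t^p$ on $(0,1]$ [13, Section 1.e], so the first assertion follows from Theorem 4.1. For disjointly supported $a,h$, we have $\langle h,Ja\rangle=0$ and
$$\|a+\tau h\|-1=(1+\tau^p)^{1/p}-1\ge\frac{\tau^p}{2p}\qquad(0<\tau\le1).$$
Apply Lemma 3.2 with $\Lambda=\max\{1,\lambda\}$ and $\tau=\gamma_n/(16\Lambda)$. $\square$

**Remark 4.1.** In Theorem 3.4, the operator $B=0$ is $\alpha$-inverse-strongly-monotone for every $\alpha>0$, so (1.2) holds. Every hypothesis of [10, Theorem 3.1] is therefore satisfied except uniform smoothness, and the conclusion fails even in the weak topology. Thus the weakening of that hypothesis stated in [10, Remark 4.3] for $A=0$ does not extend to general $A$.

**Remark 4.2.** The exact order in Theorem 4.1 concerns the mean error over $I_n$. For a single iterate, Theorem 3.1 gives $\|x_n-z\|^2\le K\rho(\gamma_n)/\gamma_n$, and we do not claim that this is optimal. Nor do we claim that a single divergent problem exists in every space that is not uniformly smooth.
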